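# Output-Sensitive Consistent Query Answering: A Conditional Dichotomy for Queries with a Pair-Pruning Join Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent query answering (CQA) returns the tuples that a query produces on every repair of a database violating its primary keys. For acyclic self-join-free conjunctive queries with a pair-pruning join tree (PPJT), Fan, Koutris, Ouyang and Wijsen compute these tuples in time $O(N\cdot|\mathsf{OUT}_p|)$, where $N$ is the database size and $\mathsf{OUT}_p$ is the set of possible answers. Assuming the Orthogonal Vectors hypothesis, this paper determines, for every query in this class, whether the exponent of $|\mathsf{OUT}_p|$ can be lowered. A decidable condition separates two cases. In the first, time $O(N+N\cdot|\mathsf{OUT}_p|^{1-\varepsilon})$ suffices for some $\varepsilon>0$. In the second, for every $0<\gamma\le 1/2$, instances with at most $N^\gamma$ possible answers require time $N^{1+\gamma-o(1)}$. For the free-connex queries in the class, either this lower bound holds or the consistent answers can be computed in time linear in input plus output. The threshold $1/2$ cannot be raised in general.

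## 1 Introduction

A database that violates its primary keys has many *repairs*, each keeping one tuple per key value. A tuple is a *consistent answer* to a query if every repair returns it [4], and a *possible answer* if some repair does. We write $\mathsf{OUT}_c$ and $\mathsf{OUT}_p$ for these two sets, and $N$ for the size of the database.

Fan, Koutris, Ouyang and Wijsen [9] introduced the *pair-pruning join tree* (PPJT) and proved three guarantees for the acyclic self-join-free conjunctive queries that have one. Boolean queries take time $O(N)$, and full queries take time $O(N+|\mathsf{OUT}_c|)$. All others take time $O(N\cdot|\mathsf{OUT}_p|)$, by one run of the Boolean algorithm per possible answer. The first two bounds are optimal. The third mirrors the $O(N\cdot|\mathsf{OUT}|)$ bound of Yannakakis [17] for ordinary evaluation.

For ordinary evaluation, however, that bound is never tight. Free-connex queries need only time $O(N+|\mathsf{OUT}|)$ [5], and the exponent of $|\mathsf{OUT}|$ can be lowered for every acyclic query [8, 14]. We determine when these improvements carry over to consistent answers (Table 1).

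**Table 1.** Acyclic self-join-free queries with a PPJT. "Hard" means that, under the Orthogonal Vectors (OV) hypothesis, the bound of [9] is optimal up to $N^{o(1)}$ throughout the range $|\mathsf{OUT}_p|\le\sqrt N$.

| Queries | Fan et al. [9] | This paper |
|---|---|---|
| free-connex | $O(N\cdot\lvert\mathsf{OUT}_p\rvert)$ | $O(N+\lvert\mathsf{OUT}_c\rvert)$, or hard |
| all | $O(N\cdot\lvert\mathsf{OUT}_p\rvert)$ | $O(N+N\cdot\lvert\mathsf{OUT}_p\rvert^{1-\varepsilon})$, or hard |

**Contributions.** Our results cover the whole class of [9], with arbitrary arities, composite keys and constants.

*A dichotomy for free-connex queries.* We define a decidable pattern in a query, called an *alternation* (Section 4). A free-connex query without one is solvable in time $O(N+|\mathsf{OUT}_c|)$. This includes the Boolean and full cases of [9]. A free-connex query with one is hard under OV. One of the seven synthetic benchmark queries of [9] is of this second kind.

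*A dichotomy for all queries in the class.* We associate with every query finitely many queries with a single free variable (Section 5). If none of them has an alternation, the exponent of $|\mathsf{OUT}_p|$ can be lowered. Otherwise the query is hard under OV.

*Limits.* If the Hitting Set hypothesis also holds, the lower bounds apply even to testing whether a consistent answer exists. For these queries, $\mathsf{OUT}_p$ therefore cannot be replaced by $\mathsf{OUT}_c$ in the bound of [9]. We also give a query with an alternation that is solvable in time $O(N^{3/2})$, so the range in Table 1 cannot be extended for all hard queries.

## 2 Related Work

First-order rewritings for CQA under primary keys were studied by Fuxman and Miller [11]. Koutris and Wijsen [15] classified the data complexity of all self-join-free queries, and Figueira et al. [10] gave a uniform algorithm for the tractable ones. Hannula [13] studies the combined complexity of Boolean queries with unary keys, using an algorithm that interleaves existential and universal steps. In this literature, free variables are normally treated as constants, which preserves polynomial time but hides their cost. To our knowledge, the bound of [9] is the best known for its class, and no matching lower bound has been published.

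For ordinary evaluation, Hu [14] improved on Yannakakis's bound by fast matrix multiplication. We use the following theorem of Deep, Zhao, Fan and Koutris [8]: every acyclic conjunctive query can be evaluated in time $O(N+|\mathsf{OUT}|+N\cdot|\mathsf{OUT}|^{1-\varepsilon})$, for some $\varepsilon>0$ depending on the query.

Several of our tools have precedents. Our bags adapt the extensions by functional dependencies of Carmeli and Kröll [6] to data that violates the dependencies. Our good embeddings are close to the ∀embeddings of Amezian El Khalfioui and Wijsen [3]. Summing probabilities over the alternatives in a block is standard in probabilistic databases [7]. The equivalence of set containment and OV, and the influence of quantifier structure on fine-grained complexity, are also known [12]. They readily give individual hard queries. Our contribution is a criterion that decides every query of the class.

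## 3 Background

**Instances, embeddings and answers.** Fix a self-join-free conjunctive query (CQ) $q$ with $m$ atoms and set of free variables $F$. The other variables are *bound*. An atom $R$ has variables $\mathsf{vars}(R)$ and key variables $\mathsf{key}(R)$, which we underline. A *block* is a maximal set of facts of one relation with the same key value, and a *repair* picks one fact from each block. An *embedding* into an instance is a valuation $\theta$ such that $\theta(R)$ is in the instance for every atom $R$. Its *answer* is $\theta|_F$. The possible answers are the answers of embeddings.

**Observation 3.1.** *If a block contains a fact that lies in no embedding with answer $u$, then deleting the block does not change whether $u$ is a consistent answer.*

Indeed, adding that fact to a repair of the smaller instance cannot create the answer $u$, and every repair of the larger instance contains a repair of the smaller one.

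We may thus assume that atoms contain no constants or repeated variables, with empty keys allowed. To achieve this, delete each block containing a fact that does not match its atom, and drop the redundant columns. This adds no possible answer. Conversely, reinserting the columns preserves both kinds of answers.

**Sets of variables.** An atom *meets* a set $X$ if it contains a variable of $X$. Two sets are *adjacent* if some atom meets both. Connectedness and components refer to the graph joining variables that share an atom. We write $\mathsf{nb}(X)$ for the set of all variables of atoms meeting $X$, and $\partial X=\mathsf{nb}(X)\setminus X$. An atom $R$ is a *source* of $X$ if it meets $X$ but $\mathsf{key}(R)\cap X=\emptyset$.

Let $\mathsf{cl}(X)$ be the closure of $X$ under the dependencies $\mathsf{key}(R)\to\mathsf{vars}(R)$. Two embeddings into one repair that agree on $X$ agree on $\mathsf{cl}(X)$.

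Let $\mathsf{diff}(\theta,\theta')$ be the set of variables on which two embeddings differ. *Patching* $\theta$ along a component of this set means taking $\theta'$ on the component and $\theta$ elsewhere. The result coincides with $\theta$ or $\theta'$ on each atom, so it is an embedding.

**Acyclic queries.** A *join tree* is a tree on the atoms in which the atoms containing any given variable form a subtree. A query is *acyclic* if it has one. It is *free-connex* if, in addition, it stays acyclic when an atom with variable set $F$ is added. For a free-connex query,

$$\text{for each component } E \text{ of the bound variables, some atom contains } \partial E. \tag{1}$$

To see this, root the extended join tree at the added atom and take the highest atom meeting $E$.

**Pair-pruning join trees.** Treat the free variables as constants, and let $\tau$ be a rooted join tree of the resulting Boolean query. Let $q_S$ be the set of atoms in the subtree of $S$, and $\mathsf{sep}(S)$ the set of bound variables that $S$ shares with its parent. An atom $R\ne S$ of $q_S$ *attacks* $S$ in $q_S$ if every two consecutive atoms on the path from $R$ to $S$ share a variable outside the closure of $F\cup\mathsf{key}(R)$ under the dependencies of $q_S\setminus\{R\}$. The tree $\tau$ is a *PPJT* if no atom $S$ is attacked in $q_S$ [9]. PPJTs of the components of a disconnected query can be joined at their roots.

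From now on, $q$ is acyclic, with a fixed join tree $\sigma$ and a fixed PPJT $\tau$. The two trees may differ, because $\tau$ ignores the free variables. Ancestors and descendants of atoms refer to $\tau$. The atoms meeting a nonempty connected set $X$ of bound variables form a subtree of $\tau$, whose root we call $\mathsf{top}(X)$. If two such sets are adjacent, the top of one meets the other.

**Good embeddings.** Let $\alpha$ be a valuation of $F\cup\mathsf{sep}(S)$. We say that $q_S$ is *certain for* $\alpha$ if, in every repair, $\alpha$ extends to an embedding of $q_S$. An $S$-block is *good for* $\alpha$ if each of its facts $f$ agrees with $\alpha$, and $q_{S'}$ is certain for the restriction of $\alpha\cup f$ to $F\cup\mathsf{sep}(S')$, for every child $S'$ of $S$. Replacing variables by constants creates no attack, so the correctness lemma of pair-pruning applies to each subtree.

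**Lemma 3.2** ([9, Appendix B.3], from [15, Lemma 4.4]). *The query $q_S$ is certain for $\alpha$ if and only if some $S$-block is good for $\alpha$.*

An embedding $\theta$ is *good* if, for every atom $S$, the block of $\theta(S)$ is good for $\theta|_{F\cup\mathsf{sep}(S)}$. In a consistent instance, every embedding is good. The condition at $S$ depends only on $F\cup\mathsf{vars}(S)$. Hence patching a good embedding with another good embedding that has the same answer yields a good embedding.

**Lemma 3.3.**

(a) *The consistent answers are exactly the answers of good embeddings.*

(b) *Let $\theta$ be good, let $f$ be in the block of $\theta(S)$, and let $r$ be a repair containing $f$. Some good embedding maps $S$ to $f$, maps $q_S$ into $r$, and agrees with $\theta$ on $F$ and on all atoms outside $q_S$.*

*Proof.* The answer of a good embedding is consistent by Lemma 3.2 at the root. To build good embeddings, descend from the root for (a), and from $f$ for (b). At each atom, Lemma 3.2 supplies a good block, and we take the fact chosen by the repair (any repair, for (a)). ∎

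**Hypotheses and model.** Given nonempty sets $X_1,\dots,X_n,Y_1,\dots,Y_n\subseteq[d]$, *OV* asks whether some $X_a$ and $Y_b$ are disjoint. *Hitting Set* asks whether some $Y_b$ intersects every $X_a$. The corresponding hypotheses state that no algorithm, even a randomized one, runs in time $O(n^{2-\varepsilon}\mathrm{poly}(d))$ for any $\varepsilon>0$ [1, 12]. The Strong Exponential Time Hypothesis implies the OV hypothesis [16]. We study data complexity on a word RAM with constant-time hash tables.

We call $q$ *hard* if, for all $0<\gamma\le1/2$ and $\varepsilon>0$, no algorithm computes $\mathsf{OUT}_c$ in time $O(N^{1+\gamma-\varepsilon})$ on all instances with at most $N$ facts and at most $N^\gamma$ possible answers. The algorithm of [9] takes time $O(N^{1+\gamma})$ on such instances. Hardness excludes every bound $O(N+N\cdot|\mathsf{OUT}_p|^{1-\varepsilon}+|\mathsf{OUT}_p|^{c})$, however large the constant $c$.

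## 4 A Dichotomy for Free-Connex Queries

We begin with an example. Employees work in offices, offices use hubs, and hubs serve regions:

$$\begin{aligned}
p_1(z)&\text{ :- }\mathsf{Employee}(\underline{x},y),\ \mathsf{Hub}(\underline{y},w),\ \mathsf{Serves}(\underline{w,z}).\\
p_2(z)&\text{ :- }\mathsf{Employee}(\underline{\mathtt{Ann}},y),\ \mathsf{Hub}(\underline{y},w),\ \mathsf{Serves}(\underline{w,z}).\\
p_3(z)&\text{ :- }\mathsf{Employee}(\underline{\mathtt{Ann}},y),\ \mathsf{Hub}(\underline{y,w}),\ \mathsf{Serves}(\underline{w,z}).
\end{aligned}$$

All three queries are free-connex, and the path from left to right is a PPJT. Their rewritings have the shapes $\exists x\forall y\forall w$, $\forall y\forall w$ and $\forall y\exists w$. For $p_2$, we can collect the hubs reachable from Ann and count how many of them serve each region. This takes linear time. The other two queries compare each region with many sets of hubs, one per employee or office, and this is hard under OV.

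Section 4.1 defines the pattern responsible for the difference. Section 4.2 gives the algorithm for queries without it, and Section 4.3 gives the lower bound for queries with it.

### 4.1 Alternations

**Definition 1 (Switch).** A *switch* is a nonempty connected set of bound variables with at most one source. Its *kind* is *existential* if it has no source, and *universal* otherwise.

Informally, the variables of a switch can change value together. In a universal switch, the repair dictates the change through its choice at the source.

**Lemma 4.1.**

(a) *The source of a universal switch $A$ is $\mathsf{top}(A)$.*

(b) *Let $D=\mathsf{diff}(\theta,\theta')$ with $\theta$ good. If $R$ is a source of $D$, then $\mathsf{vars}(R)\cap D$ avoids $F\cup\mathsf{sep}(R)$, and $R$ is the top of the component of $D\setminus F$ that it meets. Every component of $D$ without free variables is a switch.*

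(c) *If $A,A'$ are switches and $\mathsf{top}(A')$ meets $A$, then $A\cup A'$ is a switch. It has the kind of $A$, unless the tops coincide, $A$ is universal and $A'$ is existential. In particular, the union of two adjacent switches of one kind is a switch of that kind.*

Proofs omitted from the main text are in Appendix A. We next single out the functional dependencies that remain usable on inconsistent data.

**Definition 2 (Pinning).** A set $X$ *pins* a variable $v$, written $X\Rightarrow v$, if in every instance, any embedding that agrees with a good embedding on $X$ also agrees with it on $v$.

If $X\Rightarrow v$, then $v\in\mathsf{cl}(X)$, since two valuations agreeing exactly on $\mathsf{cl}(X)$ generate a consistent instance. The converse fails (Appendix A.5).

**Definition 3 (Alternation).** An *alternation* is a triple $(A,I,v)$ such that:

1. $A$ and $I$ are switches of different kinds;
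2. the key of $\mathsf{top}(I)$ contains a variable of $A$; and
3. $v\in\mathsf{nb}(I)$ and $F\cup\mathsf{nb}(A)\Rightarrow v$, but $\mathsf{nb}(A)\not\Rightarrow v$.

**Which queries have an alternation?** Boolean queries have none, by condition 3. Full queries have no switch. The query $p_2$ has no existential switch, while $p_1$ and $p_3$ have the alternations $(\{x\},\{y,w\},z)$ and $(\{y\},\{w\},z)$.

Up to renaming, the benchmark query $q_6$ of [9] is
$$q_6(z)\text{ :- }R_1(\underline{x},y,z),\ R_6(\underline{s},y,w),\ R_9(\underline{x},y,e).$$
The path $R_6,R_1,R_9$ is a PPJT. The triple $(\{s\},\{x,y\},z)$ is an alternation, because $z\notin\mathsf{cl}(\{s,y,w\})$.

**Main Result.** Alternations are the only obstacle to linear time.

**Theorem 4.2.** *Let $q$ be a free-connex self-join-free CQ with a PPJT.*

1. *If $q$ has no alternation, its consistent answers can be computed in time $O(N+|\mathsf{OUT}_c|)$.*
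2. *If $q$ has an alternation, then $q$ is hard under the OV hypothesis.*

*It is decidable which case applies.*

### 4.2 The Evaluation Rules

The algorithm enlarges each atom by the variables it pins. It then evaluates one quantifier level at a time within the enlarged atoms.

**Bags.** For an atom $P$, let $\mathsf{bag}(P)=\{v:\mathsf{vars}(P)\Rightarrow v\}$.

**Lemma 4.3.**

(a) *The atoms whose bags contain a given variable form a subtree of $\sigma$.*

(b) *Let $V$ be the set of variables of the atoms on one side of an edge of $\sigma$. Then $V\Rightarrow v$ if and only if $v$ is in a bag on that side.*

(c) *In time $O(N)$, we can compute relations $W_P$ over $\mathsf{bag}(P)$, each of size at most $N$, that contain the restrictions of all good embeddings.*

**Cells.** We define a forest of sets of variables, called *cells*. The roots are the components of the bound variables. A cell is *existential* if it has no source, and *universal* otherwise. A root cell may have several sources. The children of a cell $E$ are the inclusion-maximal switches of the other kind contained in $E$. They are proper subsets of $E$, and they are pairwise non-adjacent by Lemma 4.1(c).

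An atom is *local* to $E$ if it meets $E$ but no child of $E$. Let $U_E$ be $\mathsf{nb}(E)$ minus the children of $E$. It contains $\partial E$, the variables of the local atoms, and $\partial E'$ for every child $E'$.

**Lemma 4.4.** *Let $E$ be a cell and $\theta$ a good embedding.*

(a) *Let $A$ be a switch whose top meets $E$. If $A$ is universal or $\mathsf{top}(A)\ne\mathsf{top}(E)$, then $A\subseteq E$.*

(b) *For every repair $r$, some good embedding agrees with $\theta$ outside $E$ and maps all atoms meeting $E$ into $r$.*

(c) *If $E$ is existential, then $\theta$ maps every local atom to a singleton block.*

(d) *If $E$ is universal, then $U_E$ is the closure of $\partial E$ under the dependencies of the local atoms.*

The next proposition is the only place where the absence of alternations is used.

**Proposition 4.5.** *If $q$ is free-connex and has no alternation, then for every cell $E$, some bag contains $\partial E$.*

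*Proof.* For root cells this follows from (1). Suppose that it holds for $E_0$ but fails for a child $E$. Pairwise intersecting subtrees of a tree have a common node, so some $u,v\in\partial E$ lie in no common bag. Take an edge of $\sigma$ separating their bags. Swapping $u$ and $v$ if necessary, we may assume that the bags containing $u$ are on side 1, while the bags containing $v$ and a bag containing $\partial E_0$ are on side 2. Let $V_1,V_2$ be the variables of the atoms on the two sides. By Lemma 4.3(b), $V_2\not\Rightarrow u$ and $V_1\not\Rightarrow v$.

Take a good $\theta$ and an embedding $\theta'$ that agree on $V_2$ and differ on $u$. They agree on $\partial E_0$, which $V_2$ pins. Since $u\in\mathsf{nb}(E_0)$, the component $A$ of $u$ in $\mathsf{diff}(\theta,\theta')$ lies in $E_0$. It is a switch by Lemma 4.1(b). It is adjacent to $E$ and not contained in $E$. We show that $(A,E,v)$ is an alternation.

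*Condition 1.* If $A$ and $E$ had the same kind, $A\cup E$ would contradict the maximality of $E$.

*Condition 2.* If $\mathsf{top}(A)$ meets $E$, then by Lemma 4.4(a) the tops coincide and $A$ is existential. Otherwise $\mathsf{top}(E)$ meets $A$ and differs from $\mathsf{top}(A)$. In both cases, $\mathsf{top}(E)$ meets $A$ and is not a source of $A$.

*Condition 3.* All atoms meeting $A$ are on side 1. So $\mathsf{nb}(A)\subseteq V_1$, and $\mathsf{nb}(A)\not\Rightarrow v$. Suppose that $F\cup\mathsf{nb}(A)\not\Rightarrow v$. By Lemma 4.1(b), $v$ lies in a switch $A'$ disjoint from $\mathsf{nb}(A)$, and hence from $\mathsf{vars}(\mathsf{top}(E))$. As $A'$ is adjacent to $E$, its top meets $E$ and differs from $\mathsf{top}(E)$. Lemma 4.4(a) gives $v\in E$, contradicting $v\in\partial E$. ∎

We compute a relation $J_E$ over $\partial E$ for every cell, children first. Let $H_E$ be the set of valuations $\beta$ of $U_E$ that agree with some tuple of every $W_P$ and satisfy $\beta|_{\partial E'}\in J_{E'}$ for every child $E'$. The *weight* of $\beta$ is the product, over the local atoms $P$, of $1/|\text{block of }\beta(P)|$.

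**Rule 1.** If $E$ is existential, put $\alpha$ in $J_E$ when it has an extension of weight 1 in $H_E$.

**Rule 2.** If $E$ is universal, put $\alpha$ in $J_E$ when the weights of its extensions in $H_E$ sum to 1.

**Rule 3.** Output each valuation of $F$ that agrees with some tuple of every $W_P$, restricts to a tuple of $J_E$ for every root cell $E$, and maps every atom without bound variables to a singleton block.

**Correctness.** We prove two statements by induction on cells:

- (I1) If $\alpha\in J_E$, then in every repair, $\alpha$ extends to an embedding of the atoms meeting $E$.
- (I2) If $\theta$ is good, then $\theta|_{\partial E}\in J_E$.

By (I1) for the children, a valuation in $H_E$ extends as required in every repair containing its local facts. By (I2) for the children, every good embedding restricts to a member of $H_E$.

Let $E$ be existential. The local facts of a valuation of weight 1 are in every repair, which gives (I1). Lemma 4.4(c) gives (I2).

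Let $E$ be universal. The weight of $\beta$ is the probability that a uniformly random repair contains its local facts. By Lemma 4.4(d), these events are disjoint for distinct extensions of $\alpha$. So the sum in Rule 2 equals 1 exactly when every repair contains the local facts of some extension in $H_E$. This gives (I1), and Lemma 4.4(b) gives (I2).

Rule 3 outputs only consistent answers by (I1). It outputs all of them by (I2) and Lemma 3.3(a), since a good block of an atom without bound variables is a singleton.

**Runtime Analysis.** We do not materialize $H_E$. By Proposition 4.5, each condition defining it, and each factor of the weight, concerns a single bag. By Lemma 4.3, $H_E$ is therefore a weighted join of relations of size at most $N$, with join tree $\sigma$. Root $\sigma$ at a bag containing $\partial E$. One bottom-up pass of semijoins, or of sums of products [2, 17], evaluates Rule 1 or Rule 2 with $O(N)$ operations, and $|J_E|\le N$. Rule 3 is a full acyclic join and takes time $O(N+|\mathsf{OUT}_c|)$.

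It remains to bound the precision in Rule 2. By Lemma 4.4(d), whether a repair contains the local facts of an extension of $\alpha$ in $H_E$ is decided by looking up at most $m$ of its facts in succession. The sum is therefore either 1 or at most $1-N^{-m}$. Replace each factor $1/s$ by $\lceil M/s\rceil/M$, where $M=2mN^{m+1}$. In the first case, the rounded sum is at least 1. In the second, it is at most $(1-N^{-m})(1+N/M)^m<1$. Integers of $O(\log N)$ bits thus suffice. This proves Theorem 4.2(1).

### 4.3 The Lower Bound

An alternation supplies two embeddings that agree on $\mathsf{nb}(A)$, only one of which is known to be good. The reduction needs $t$ consistent answers, each of which a repair can force to use the same values on $\mathsf{nb}(A)$. The following lemma provides them.

**Lemma 4.6.** *Let $D=\mathsf{diff}(\theta,\theta')$ for embeddings into some instance, with $\theta$ good. For $t\ge2$ and $b\in[t]$, let $\theta_b$ have value $b$ on $D$ and $0$ elsewhere. In time $O(t^2)$, we can build an instance $\mathbf{db}_t$ such that:*

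(a) *every $\theta_b$ is a good embedding;*

(b) *the only non-singleton blocks are $\{\theta_b(R):b\in[t]\}$, for the sources $R$ of $D$;*

(c) *every fact agrees with some $\theta_b$ on its free variables; and*

(d) *if $r_b$ is the repair containing $\theta_b(q)$, then every embedding into $r_b$ with answer $\theta_b|_F$ is $0$ outside $D$.*

Taking $t=2$ shows that every failure of $X\Rightarrow v$ has a witness of bounded size. The construction has at most $2m(m+1)$ facts in this case. Pinning, and hence the existence of an alternation, is therefore decidable.

Now let $q$ be free-connex with an alternation $(A,I,v)$. Put $T=\mathsf{top}(A)$ and $S=\mathsf{top}(I)$, and let $P$ be an atom that meets $I$ and contains $v$. All atoms meeting $A\cup I$ lie in $q_T$. Since $v\notin\mathsf{nb}(A)$, we have $P\ne S$.

**Choosing $D$.** Take a good $\theta$ and an embedding $\theta'$ that agree on $\mathsf{nb}(A)$ and differ on $v$. Visit the atoms of $q_T$, ancestors first. Whenever the current atom $R$ is a source of $\mathsf{diff}(\theta,\theta')$, use Lemma 3.3(b) to change $\theta$ so that $\theta(R)=\theta'(R)$.

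Such an $R$ does not meet $A$, so no atom of $q_R$ does. The change thus preserves $\theta$ on $F\cup\mathsf{nb}(A)$, and hence on $v$, which this set pins. It also preserves the atoms visited earlier.

Finally, replace $\theta'$ by the patch of $\theta$ along the component of $v$. Now $D=\mathsf{diff}(\theta,\theta')$ is connected, contains $v$, avoids $\mathsf{nb}(A)$, and has no source in $q_T$. It contains a free variable, because $F\cup\mathsf{nb}(A)\Rightarrow v$. Hence the tuples $u_b=\theta_b|_F$ are distinct.

**The instance.** Let $X_1,\dots,X_n\subseteq[d]$ be nonempty, and let $Y_1,\dots,Y_t\subseteq[d]$. Obtain $\theta_{b,a,i}$ from $\theta_b$ by attaching the tag $a\in[n]$ to the values of the variables in $A$, and the tag $i\in[d]$ to those in $I$. Build $\mathbf{db}$ from $\mathbf{db}_t$ as follows:

- Remove the all-zero fact of $T$.
- For every atom $G$ meeting $A\cup I$, add all facts $\theta_{b,a,i}(G)$, subject to $i\in X_a$ if $G=S$, and to $i\in Y_b$ if $G=P$.

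No atom meets both $A$ and $D$, so no fact depends on both $a$ and $b$. The size and the construction time are $O((n+t)d+t^2)$.

Consider the blocks of the new facts. Unless $G$ is the source of the universal switch, its key contains a variable of each of $D$, $A$ and $I$ that $G$ meets. Each new $G$-fact then forms its own block. This leaves two cases.

- If $I$ is universal, the new $S$-facts form one block for each $a$, with one fact for each $i\in X_a$.
- If $A$ is universal, then $S$ is a proper descendant of $T$, so $T$ does not meet $I$. The new $T$-facts form one block, with one fact for each $a$. This block replaces the removed singleton.

**Lemma 4.7.** *Every possible answer on $\mathbf{db}$ is some $u_b$. If $A$ is existential, $u_b$ is consistent exactly when $X_a\subseteq Y_b$ for some $a$. If $A$ is universal, $u_b$ is consistent exactly when $X_a\cap Y_b\ne\emptyset$ for all $a$.*

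*Proof.* By Lemma 4.6(c), an embedding is $0$ on $F\setminus D$, takes values in $[t]$ on $F\cap D$, and gives equal values to variables of $F\cap D$ that share an atom. Consecutive free variables on a path in $D$ share an atom, either directly or by (1). Since $D$ is connected, the first claim follows.

Suppose that the condition on $Y_b$ holds, and let $r$ be a repair of $\mathbf{db}$. Its untagged facts, together with the removed fact, form a repair of $\mathbf{db}_t$. By Lemma 4.6(a), that repair has an embedding $\mu$ with answer $u_b$. If $\mu$ avoids the removed fact, we are done. Otherwise $\mu$ agrees with $\theta_b$ on $F\cup\mathsf{sep}(T)$.

If $A$ is existential, take $a$ with $X_a\subseteq Y_b$, and the $i$ that $r$ chooses in the $S$-block of $a$. If $A$ is universal, take the $a$ that $r$ chooses at $T$, and any $i\in X_a\cap Y_b$. Since $D$ has no source in $q_T$, the valuation $\theta_{b,a,i}$ maps $q_T$ into $r$. It agrees with $\mu$ on $F\cup\mathsf{sep}(T)$, so we can combine it with $\mu$ outside $q_T$.

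Now suppose that the condition fails. Let $r$ choose $\theta_b(R)$ at every source $R$ of $D$. If $A$ is existential, let $r$ choose some $i\in X_a\setminus Y_b$ for each $a$. If $A$ is universal, let $r$ choose an $a$ with $X_a\cap Y_b=\emptyset$.

Assume that $\mu$ embeds into $r$ with answer $u_b$. Erasing the tags gives an embedding into $r_b$. By Lemma 4.6(d), it agrees with $\theta_b$ on $F\cup\mathsf{nb}(A)$, and hence on $v\in\mathsf{cl}(F\cup\mathsf{nb}(A))$. Since the untagged all-zero $T$-fact was removed, $\mu(T)$ is tagged. The sets $A$ and $I$ are connected and adjacent. So $\mu$ uses tagged facts on all atoms meeting $A\cup I$, with one tag $a$ on $A$ and one tag $i$ on $I$. The fact $\mu(S)$ gives $i\in X_a$. The fact $\mu(P)$, in which $v$ has underlying value $b$, gives $i\in Y_b$. This contradicts the choice of $r$. ∎

*Proof of Theorem 4.2(2).* Suppose that an algorithm violates hardness for some $\gamma$ and $\varepsilon$, where we may assume $\varepsilon\le\gamma$. Given an OV instance, cover the second family by $O(n^{1-\gamma})$ groups of $t=\lfloor n^\gamma\rfloor$ sets. Build $\mathbf{db}$ for each group, first complementing the sets $Y_b$ if $A$ is existential. Since $\gamma\le1/2$, each instance has at most $N=\Theta(nd)$ facts and at most $t\le N^\gamma$ possible answers.

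If $A$ is existential, a disjoint pair exists exactly when some $u_b$ is consistent. If $A$ is universal, one exists exactly when some $u_b$ is not. We have solved OV in time $O(n^{1-\gamma}(nd)^{1+\gamma-\varepsilon})=O(n^{2-\varepsilon}d^{2})$. ∎

**Corollary 4.8.** *Under the OV and Hitting Set hypotheses, the lower bound of Theorem 4.2(2) holds even for deciding whether $\mathsf{OUT}_c=\emptyset$. In particular, no algorithm for such a query runs in time $O(N^{3/2-\varepsilon}f(|\mathsf{OUT}_c|))$, for any $\varepsilon>0$ and any function $f$.*

*Proof.* In the reduction, nonemptiness decides OV if $A$ is existential, and Hitting Set if $A$ is universal. An algorithm with the stated running time would decide emptiness if stopped at its time bound for empty output. ∎

The restriction $\gamma\le1/2$ comes from the size of $\mathbf{db}_t$, and it cannot be removed.

**Proposition 4.9.** *Let $c$ be a constant. The free-connex query*
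$$p_4(z)\text{ :- }R(\underline{c},y),\ S(\underline{y,w},z),\ L(\underline{w,x},u),\ G(\underline{w,u,z})$$
*has a PPJT and an alternation, and its consistent answers can be computed in time $O(N^{3/2})$. Under OV, this exponent is optimal.*

## 5 Extension Beyond Free-Connex Queries

When $q$ is not free-connex, its free variables may vary independently, and the reduction above may create many more than $t$ possible answers. We isolate the instances on which they vary together.

Let $\emptyset\ne Z\subseteq F$. A set of tuples is *$Z$-diagonal* if any two distinct members differ on every variable of $Z$ and agree on $F\setminus Z$. Let $\sigma_Z$ be the smallest subtree of $\sigma$ containing all atoms that meet $Z$. An edge of $\sigma_Z$ is *open* if its atoms share no variable of $Z$. We define a query $q^Z(z)$ in three steps:

1. Delete the variables of $F\setminus Z$.
2. In every atom of $\sigma_Z$, replace its variables from $Z$, possibly none, by one new variable $z$. It belongs to the key exactly if one of the replaced variables did.
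3. For every open edge $e$, add an atom $\mathsf{Link}_e(\underline{\vec s},z)$, where $\vec s$ lists the bound variables shared by the atoms of $e$.

Attach each $\mathsf{Link}_e$ as a leaf to an endpoint of $e$, in both $\sigma$ and $\tau$. The first tree is a join tree of $q^Z$, which is therefore free-connex, having just one free variable. The second is a PPJT. Indeed, with $z$ treated as a constant, the new atoms have trivial dependencies and change no attack among the old atoms.

**Theorem 5.1.** *Let $q$ be an acyclic self-join-free CQ with a PPJT.*

1. *If no $q^Z$ has an alternation, the consistent answers to $q$ can be computed in time $O(N+N\cdot|\mathsf{OUT}_p|^{1-\varepsilon})$, for some $\varepsilon>0$ depending on $q$.*
2. *Otherwise, $q$ is hard under the OV hypothesis. If the Hitting Set hypothesis also holds, the conclusions of Corollary 4.8 apply to $q$.*

*It is decidable which case applies.*

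The proof uses two lemmas. The first says that $q^Z$ captures $q$ on diagonal instances. The second decomposes an arbitrary set of answers into diagonal ones. A *box* is a Cartesian product of sets of values.

**Lemma 5.2.** *The following transformations take linear time and preserve the consistent answers, up to renaming them.*

(a) *An instance of $q^Z$ can be transformed into an instance of $q$ with no more facts and no more possible answers.*

(b) *An instance of $q$ whose possible answers are $Z$-diagonal can be transformed into an instance of $q^Z$.*

**Lemma 5.3.** *Let $k\ge1$ and $\delta=1/(4k)$. A set of $t$ tuples of arity $k$ can be covered, in time $O(t^{1+2\delta})$, by $O(t^{1-\delta^{k-1}})$ boxes, each of which intersects it in a $Z$-diagonal set for some $Z$.*

*Proof of Theorem 5.1.* Decidability follows from Theorem 4.2. Part 2 follows from Lemma 5.2(a), Theorem 4.2(2) and Corollary 4.8.

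For part 1, we may assume $k=|F|\ge1$. Compute $\mathsf{OUT}_p$ by the algorithm of [8], let $t=|\mathsf{OUT}_p|$, and apply Lemma 5.3. Since $t\le N^k$, we have $t\le t^{1+2\delta}\le N t^{1-1/(2k)}$, so both steps fit the claimed bound.

For each box, start from the original instance and delete every block containing a fact with a free value outside the box. By Observation 3.1, the consistent answers are now the original ones that lie in the box. The possible answers are $Z$-diagonal for some $Z$. Lemma 5.2(b) and Theorem 4.2(1) solve this instance in time $O(N)$, since $q^Z$ has only $O(N)$ answers. All boxes together take time $O(Nt^{1-\delta^{k-1}})$. ∎

## 6 Conclusion

Under the OV hypothesis, we have classified the acyclic self-join-free queries with a PPJT according to whether the exponent of $|\mathsf{OUT}_p|$ in the bound of [9] can be lowered. Among the free-connex ones, any such improvement already implies an algorithm that is linear in input plus output.

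We have not determined the best $\varepsilon$ in Theorem 5.1, nor which queries outside the free-connex class admit linear time. For hard queries, the exact complexity in the range $|\mathsf{OUT}_p|>\sqrt N$ also remains open in general.

## References

[1] A. Abboud, V. Vassilevska Williams, J. Wang. Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs. SODA 2016.

[2] M. Abo Khamis, H. Q. Ngo, A. Rudra. FAQ: Questions asked frequently. PODS 2016.

[3] A. Amezian El Khalfioui, J. Wijsen. Computing range consistent answers to aggregation queries via rewriting. Proc. ACM Manag. Data, 2024.

[4] M. Arenas, L. Bertossi, J. Chomicki. Consistent query answers in inconsistent databases. PODS 1999.

[5] G. Bagan, A. Durand, E. Grandjean. On acyclic conjunctive queries and constant delay enumeration. CSL 2007.

[6] N. Carmeli, M. Kröll. Enumeration complexity of conjunctive queries with functional dependencies. ICDT 2018.

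[7] N. Dalvi, D. Suciu. Management of probabilistic data: foundations and challenges. PODS 2007.

[8] S. Deep, H. Zhao, A. Z. Fan, P. Koutris. Output-sensitive conjunctive query evaluation. Proc. ACM Manag. Data 2(5), 2024.

[9] Z. Fan, P. Koutris, X. Ouyang, J. Wijsen. LinCQA: Faster consistent query answering with linear time guarantees. Proc. ACM Manag. Data 1(1), 2023. Section numbers refer to arXiv:2208.12339.

[10] D. Figueira, A. Padmanabha, L. Segoufin, C. Sirangelo. A simple algorithm for consistent query answering under primary keys. ICDT 2023.

[11] A. Fuxman, R. J. Miller. First-order query rewriting for inconsistent databases. J. Comput. Syst. Sci. 73(4), 2007.

[12] J. Gao, R. Impagliazzo, A. Kolokolova, R. Williams. Completeness for first-order properties on sparse structures with algorithmic applications. SODA 2017.

[13] M. Hannula. Getting to the root: A combined complexity perspective on consistent query answering. arXiv:2608.03477, 2026.

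[14] X. Hu. Fast matrix multiplication for query processing. Proc. ACM Manag. Data, 2024.

[15] P. Koutris, J. Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. ACM Trans. Database Syst. 42(2), 2017.

[16] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theor. Comput. Sci. 348, 2005.

[17] M. Yannakakis. Algorithms for acyclic database schemes. VLDB 1981.

## A Missing Proofs

### A.1 Proof of Lemma 4.1

(a) Let $R$ be the source, and suppose that $R\ne T=\mathsf{top}(A)$. The complement of $A$ contains $F\cup\mathsf{key}(R)$ and is closed under the dependencies of all atoms except $R$. Since $A$ is connected, consecutive atoms on the path from $R$ to $T$ share a variable of $A$. So $R$ attacks $T$ in $q_T$, a contradiction.

(b) The facts $\theta(R)$ and $\theta'(R)$ lie in one block, which is good for $\theta$. They therefore agree on the variables of $F\cup\mathsf{sep}(R)$ in $R$. A connected set of bound variables that meets $R$ and avoids $\mathsf{sep}(R)$ has top $R$. Finally, a source of a component of $D$ is a source of $D$. If the component has no free variable, that source is its top, and so is unique.

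(c) A source of $A\cup A'$ is a source of $A$ or of $A'$, and hence one of the two tops. If the tops coincide, this atom is a source of the union exactly when it is a source of both sets.

Otherwise, $\mathsf{top}(A')$ meets $A$ and is not a source of $A$, so it is not a source of the union. Its proper ancestor $\mathsf{top}(A)$ does not meet $A'$, so it is a source of the union exactly when it is a source of $A$. ∎

### A.2 Proof of Lemma 4.3

Let $V,V'$ be the variables on the two sides of an edge of $\sigma$. The set $\Sigma=V\cap V'$ is contained in both endpoints. We claim that if $V\Rightarrow v$ and $v\in V'$, then $\Sigma\Rightarrow v$. Let a good $\theta$ and an embedding $\theta'$ agree on $\Sigma$. The valuation equal to $\theta$ on $V$ and to $\theta'$ on $V'$ is an embedding. As $V\Rightarrow v$, it agrees with $\theta$ on $v$, so $\theta'(v)=\theta(v)$.

Thus a variable pinned by $V$ lies in $V$ or in the bags of both endpoints. Conversely, $V$ pins every bag on its side. This proves (b). If $v$ lies in bags on both sides, both sides pin it, and the claim puts it in the bags of both endpoints. This proves (a).

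For (c), apply the semijoin reduction of [17] to a copy of the instance. Every remaining $P$-fact extends to some embedding by constantly many lookups along $\sigma$. Put the restriction of this embedding to $\mathsf{bag}(P)$ in $W_P$. By the definition of the bag, every good embedding through the same fact has the same restriction. ∎

### A.3 Proof of Lemma 4.4

(a) We use induction on the depth of $E$. The claim is clear for a root cell. Let $E$ be a child of $E_0$. If $\mathsf{top}(A)\ne\mathsf{top}(E)$, then $\mathsf{top}(A)$ is a proper descendant of $\mathsf{top}(E)$, and so differs from $\mathsf{top}(E_0)$. In either case of the hypothesis, induction gives $A\subseteq E_0$. By Lemma 4.1(c), $E\cup A$ is a switch of the kind of $E$. Maximality gives $A\subseteq E$.

(b) Let $R$ meet $E$, and let $f\ne\theta(R)$ be in the block of $\theta(R)$. Lemma 3.3(b) gives a good $\theta'$ with the same answer and with $\theta'(R)=f$. The component of $\mathsf{diff}(\theta,\theta')$ meeting $R$ is a universal switch with source $R$, and it lies in $E$ by (a). Patching along it gives a good embedding that maps $R$ to $f$ and changes only variables of $E$ and atoms of $q_R$. Apply this step, where needed, to the atoms meeting $E$, ancestors first, with the facts chosen by $r$.

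(c) If $R$ meets $E$ and the block of $\theta(R)$ is not a singleton, the preceding step gives a universal switch inside $E$ that $R$ meets. This switch lies in a child of $E$, so $R$ is not local.

(d) Let $U$ be the closure of $\partial E$ under the dependencies of the atoms meeting $E$. It avoids every existential switch inside $E$, since the first atom to contribute a variable of that switch would be a source of it. So $U\subseteq U_E$.

Conversely, an atom meeting a component of $E\setminus U$ has a key variable outside $U$, which must lie in that component. Each such component is thus an existential switch, and so lies in a child. Hence $U=U_E$. Every atom used in the closure has all its variables in $U_E$, and is therefore local. ∎

### A.4 Proof of Lemma 4.6

**Two closures.** Fix a source $R$ of $D$, and let $D_R$ be the component of $D\setminus F$ that it meets. By Lemma 4.1(b), $R=\mathsf{top}(D_R)$. Let $B,C$ be the least sets of variables such that:

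- $F\cup\mathsf{key}(R)\subseteq B$ and $\mathsf{vars}(R)\subseteq C$;
- $B$ is closed under the dependencies of all atoms except $R$;
- $C$ is closed under the dependencies of all atoms that are not sources of $D$;
- $B\setminus D=C\setminus D$.

Both sets are contained in $\mathsf{cl}(F\cup\mathsf{key}(R))$. We claim that
$$B\cap C\cap D=\emptyset\qquad\text{and}\qquad C\cap D\subseteq D_R. \tag{2}$$

In the original instance, choose a repair containing $\theta'(R)$, the facts $\theta(G)$ for all $G\ne R$, and the facts $\theta'(G)$ for all $G$ that are not sources of $D$. No two distinct such facts share a block. By Lemma 3.3(b), this repair has an embedding $\theta''$ with the answer of $\theta$ and with $\theta''(R)=\theta'(R)$. The sets on which $\theta''$ agrees with $\theta$ and with $\theta'$ satisfy the four conditions, and share no variable of $D$. Minimality gives the first claim.

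In particular, $C\cap D$ has no free variable. A variable enters $C\cap D$ either from $R$, or through an atom that is not a source of $D$. In the latter case, the key of that atom contains an earlier variable of $C\cap D$. Induction gives the second claim.

**Construction.** Call a component of the complement of $B\cup C$ *fresh* if it is adjacent to both $B\cap D$ and $C\cap D$. For distinct $y,b\in[t]$, define the valuation $\eta_{R,y,b}$ to be:

- $\theta_b$ on $B$ and $\theta_y$ on $C$, which is unambiguous by (2);
- a new constant $\langle R,y,b\rangle$ on the fresh components;
- $\theta_y$ on the other components adjacent to $C\cap D$;
- $\theta_b$ on the remaining components.

This valuation has answer $\theta_b|_F$ and maps $R$ to $\theta_y(R)$. Let $\mathbf{db}_t$ consist of the images of all atoms under all $\theta_b$ and all $\eta_{R,y,b}$, as $R$ ranges over the sources of $D$. Property (c) is immediate.

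**Property (b).** Call the facts $\theta_b(G)$ *plain*, and consider $f=\eta_{R,y,b}(G)$. This fact is plain in each of the following cases:

- $G=R$, or $G$ meets a component that is not fresh.
- $G\ne R$ and $\mathsf{key}(G)\subseteq B$. Here $\mathsf{vars}(G)\subseteq B$.
- $\mathsf{key}(G)$ is contained in $C$ but not in $B$. Here the key contains a variable of $D$, so $G$ is not a source and $\mathsf{vars}(G)\subseteq C$.

Two possibilities remain. The key value of $f$ may contain $\langle R,y,b\rangle$, in which case it determines $f$. Otherwise, $\mathsf{key}(G)\subseteq B\cup C$ contains variables of both $B\cap D$ and $C\cap D$. The key value then contains both $b$ and $y$, so no plain fact shares it. Any fact $\eta_{R',y',b'}(G)$ that shares it falls under this same possibility. Then $G$ meets both $D_R$ and $D_{R'}$, so $R=R'$, and the key value determines $y$ and $b$.

Every fact that is not plain thus forms a singleton block. Distinct plain facts share a key exactly at the sources of $D$.

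**Property (a).** Let $\Theta$ be the family of all valuations used in the construction. We show, from the leaves of $\tau$ upwards, that the block of $\mu(G)$ is good for $\mu$, for every $\mu\in\Theta$. By induction and Lemma 3.2, it suffices that every fact of this block be $\mu'(G)$ for some $\mu'\in\Theta$ agreeing with $\mu$ on $F\cup\mathsf{sep}(G)$.

For a singleton block, take $\mu'=\mu$. Otherwise $G$ is a source of $D$, and all facts of the block are $0$ on $\mathsf{sep}(G)$ by Lemma 4.1(b). Let $\mu$ have answer $\theta_b|_F$. For the fact $\theta_y(G)$, take $\mu'=\eta_{G,y,b}$ if $y\ne b$, and $\mu'=\theta_b$ otherwise.

**Property (d).** Variables outside $D$ carry only $0$ or new constants. It therefore suffices to show that an embedding $\mu$ into $r_b$ with answer $\theta_b|_F$ uses no new constant. Suppose that it uses $\langle R,y,b'\rangle$, with $R$ as close to the root as possible.

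A fresh component for a source $R'$ consists of bound variables, is adjacent to $D_{R'}$, and avoids $\mathsf{vars}(R')$. Only proper descendants of $R'$ meet it. By the choice of $R$, the fact $\mu(R)$ thus contains no new constant, so $\mu$ is $0$ on $\mathsf{key}(R)$. Now $\mu$ and $\theta_b$ embed into the same repair and agree on $F\cup\mathsf{key}(R)$. Hence they agree on $B\cup C$.

On the other hand, every fact containing $\langle R,y,b'\rangle$ comes from $\eta_{R,y,b'}$. By connectedness, $\mu$ agrees with this valuation on all atoms meeting some fresh component. These atoms contain a variable of $B\cap D$ and a variable of $C\cap D$, which give $b'=b$ and $y=b$. This contradicts $y\ne b'$. ∎

### A.5 Proof of Proposition 4.9

The path $R,S,G,L$ is a join tree. The path $R,S,L,G$, rooted at $R$, is a PPJT: the bound variables of $S$ and $G$ are all key variables, and $L$ shares its only non-key variable with $G$ alone.

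The triple $(\{x\},\{u\},z)$ is an alternation provided that $\{w,x,u\}\not\Rightarrow z$. Consider the facts $R(c,y)$, $S(y,y\oplus z,z)$, $L(w,0,0)$ and $G(w,0,z)$, for all bits $y,w,z$. The embeddings with $y=z=0$ and with $y=z=1$ are good, agree on $w,x,u$, and differ on $z$. Note that nevertheless $z\in\mathsf{cl}(\{w\})$.

For the algorithm, let $s$ be the size of the $R$-block with key $c$. If $s=0$, there is no answer. Keep only the singleton $S$-blocks whose $y$-value occurs in that $R$-block. Call a remaining fact $S(y,w,z)$ *successful* if some $L$-block with key $(w,x)$ has $G(w,u,z)$ in the instance for each of its values $u$. By Lemma 3.2, $z$ is consistent exactly when its successful facts cover all $s$ values of $y$.

If $s>\sqrt N$, fewer than $\sqrt N$ values of $z$ occur in at least $s$ facts of $S$, and each can be tested in time $O(N)$. If $s\le\sqrt N$, each value of $w$ occurs in at most $s$ remaining $S$-facts. Scanning the $L$-facts with that value once per such fact finds all successful facts in time $O(sN)$, and counting finishes the computation. Optimality follows from Theorem 4.2(2) with $\gamma=1/2$. ∎

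### A.6 Proof of Lemma 5.2

(a) Delete every block in which $z$ takes two values. Each relation $\mathsf{Link}_e$ is now consistent. Next, for both endpoints of each open edge $e$, delete every block containing a fact whose projection is not in $\mathsf{Link}_e$. Both steps preserve the consistent answers by Observation 3.1.

Drop the relations $\mathsf{Link}_e$. In each atom of $\sigma_Z$, copy $z$ into the original columns from $Z$, or drop it if there are none. Fill the columns from $F\setminus Z$ with $0$. Since $z$ is constant on blocks, this is a block-preserving bijection on the remaining facts.

In an embedding of $q$, facts adjacent in $\sigma_Z$ had the same $z$-value, because of a shared variable of $Z$ or the consistency of $\mathsf{Link}_e$. So embeddings and repairs of the two instances correspond. An answer $b$ becomes the tuple that is $b$ on $Z$ and $0$ elsewhere.

(b) All embeddings agree on $F\setminus Z$, and two that agree on a variable of $Z$ have the same answer. The latter also holds for two embeddings that agree on the bound variables shared along an open edge. Indeed, they can be glued along that edge. Both sides contain a variable of $Z$, by the minimality of $\sigma_Z$, so the glued embedding has the same answer as each of them.

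Every atom of $\sigma_Z$ meets $Z$ or lies on an open edge. Hence all embeddings through a fact $f$ of such an atom have the same answer $\lambda(f)$. We compute these labels in linear time, as in Lemma 4.3(c).

Delete every block containing a fact that lies in no embedding of the original instance. Drop the columns from $F\setminus Z$. In the atoms of $\sigma_Z$, replace the columns from $Z$ by $z=\lambda(f)$. Let $\mathsf{Link}_e$ be the projection of either endpoint of $e$, which is consistent by the first paragraph.

The dropped columns were constant, and a value in a $Z$-column determines the label and is determined by it. So facts and blocks are preserved. Embeddings of $q$ with answer $u$ correspond exactly to embeddings of $q^Z$ with $z=u$. ∎

### A.7 Proof of Lemma 5.3

We keep $\delta$ fixed and prove the bound $O(t^{1-\delta^{j-1}})$ by induction on the arity $j\le k$. For $j=1$, one box suffices.

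Let $j\ge2$ and $\Delta=t^\delta$. A value in a coordinate is *heavy* if more than $\Delta$ tuples have it there. For a heavy value shared by $t'$ tuples, fix that coordinate and recurse on the others. This gives $O(t'^{\,1-\delta^{j-2}})=O(t'\Delta^{-\delta^{j-2}})$ boxes. The numbers $t'$ sum to at most $jt$, so the heavy values contribute $O(t^{1-\delta^{j-1}})$ boxes.

Call a tuple *light* if it has no heavy value. Two distinct light tuples *conflict* if some light tuple, possibly one of them, agrees with each of them in some coordinate. A light tuple has at most $(j\Delta)^2$ conflicts. A greedy coloring therefore uses $O(\Delta^2)$ colors and time $O(t\Delta^2)$.

The members of one color class differ in every coordinate. Consider the box spanned by their values. Any input tuple in this box is light, so it shares coordinates with only one member and must equal that member. The box thus intersects the input in exactly the color class, which is diagonal.

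The light tuples contribute $O(t^{2\delta})$ boxes, which is within the bound. The recursive calls take total time $O(\sum t'^{\,1+2\delta})=O(t^{1+2\delta})$. ∎
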